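# WIDE NETS SEPARATE WHERE PERCEPTRONS DO, IF THE ERROR HAS A THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sontag and Sussmann proved that, for nets without hidden neurons, gradient descent on a threshold LMS cost separates linearly separable data from any initial weights. They expected threshold costs to enlarge domains of attraction in nets with hidden layers as well. We prove a global convergence theorem for nets with one hidden layer of tanh neurons, in which all weights are adjusted. For each linearly separable training set there is a finite width beyond which the domain of attraction of the zero-error weights is open and dense. If a sufficiently small weight decay is added, every local minimum separates the data, and so does the limit of almost every trajectory. The threshold is essential. For cross-entropy, and also for exact LMS, we give a fixed separable training set on which nets of *every* width fail from an open set of initial weights. The main obstacle is that weights may escape to infinity. We show that escaping gradient trajectories generically satisfy a second-order condition, and that a wide net with a threshold cost cannot satisfy it at positive error.

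Keywords: Backpropagation, threshold LMS, overparametrization, saddles at infinity

## 1 Introduction

A threshold LMS cost charges nothing for outputs that lie beyond their targets. It was shown in (Sontag & Sussmann, 1991) that, with such a cost, a single sigmoidal neuron obeys an analogue of the Perceptron Learning Theorem. That paper pointed out that the case of real interest is the one with hidden layers. For that case it offered an expectation, supported by simulations, that threshold costs lead to larger domains of attraction.

For linearly separable data, one hidden layer introduces no spurious local minima (Gori & Tesi, 1992). This does not imply convergence. Sigmoids saturate, and an open set of trajectories may go to infinity while an example remains misclassified. Adding neurons is the usual remedy. However, the theorems that support it either start from a prescribed random initialization, or deal with infinitely many neurons and assume convergence.

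Here we ask whether some *finite* width removes every open set of failing initial weights. The answer depends on the cost. It is yes for threshold LMS, and no for cross-entropy and exact LMS. In the case of cross-entropy, three points in the plane defeat all widths.

The proof has two new ingredients. One is an instability theorem for saddles at infinity, valid for a general class of gradient systems. The other is a bound on the number of neurons that can saturate stably. We also use the recent non-oscillation theorem of (Do, Jentzen, & Kuckuck, 2026), which is stated in Section 5.1.

Section 2 sets up the problem and shows by an example how saturation traps a narrow net. Section 3 states the theorems and gives the counterexamples for the other two costs. Section 4 discusses limitations and earlier work, and Section 5 proves the positive results.

## 2 Saturation Versus Width

The data are points $x^1,\dots,x^m\in\mathbb R^d$ with labels $y_i=\pm1$. Repetitions are allowed. Put $z_i:=y_i(x^i,1)$ and $R:=\max|z_i|$. The data are *linearly separable* if there are a unit vector $e$ and a $\gamma>0$ such that

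$$\langle e,z_i\rangle\ge\gamma\quad\text{for all } i. \tag{1}$$

A net of *width* $k$ has weights $\theta=(b,a_1,\dots,a_k,w_1,\dots,w_k)$, where $b,a_j\in\mathbb R$ and $w_j\in\mathbb R^{d+1}$. It computes $f(x)=b+\sum_ja_j\sigma(\langle w_j,(x,1)\rangle)$, with $\sigma=\tanh$. Its signed outputs are

$$f_i:=y_if(x^i)=y_ib+\sum_{j=1}^ka_j\sigma(u_{ij}),\qquad u_{ij}:=\langle w_j,z_i\rangle. \tag{2}$$

We say that $\theta$ *separates* if all $f_i>0$. The following facts will be used often:

$$e^{-2|u|}\le\sigma'(u)\le4e^{-2|u|},\qquad 1-|\sigma|\le\sigma',\qquad\sigma''=-2\sigma\sigma'. \tag{3}$$

The threshold LMS (or squared hinge) cost is

$$E(\theta):=\tfrac12\sum_{i=1}^m r_i^2,\qquad r_i:=\max\{1-f_i,\,0\}. \tag{4}$$

Any $\theta$ with $E(\theta)<1/2$ separates. The gradient equation $\dot\theta=-\nabla E(\theta)$ reads

$$\dot b=\sum_ir_iy_i,\qquad\dot a_j=\sum_ir_i\sigma(u_{ij}),\qquad\dot w_j=a_j\sum_ir_i\sigma'(u_{ij})z_i. \tag{5}$$

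The right-hand side is locally Lipschitz, and $\int|\dot\theta|^2dt\le E(\theta(0))$. So solutions are unique and exist for all $t\ge0$.

Since the $r_i$ are nonnegative, (1) prevents cancellation in the last sum in (5):

$$\gamma|a_j|Z_j\le|\dot w_j|\le R|a_j|Z_j,\qquad Z_j:=\sum_ir_i\sigma'(u_{ij}). \tag{6}$$

This is the observation of Gori and Tesi. It shows that all $a_j$ vanish at a critical point with $E>0$. It does not stop $Z_j$ from tending to zero as $w_j$ goes to infinity.

To see that this can happen, take

$$x^1=(1,0),\ y_1=+1;\qquad x^2=(3,1),\ y_2=-1;\qquad x^3=(-5,0),\ y_3=-1. \tag{7}$$

These data are separated by the vector $(1,-5,0)$. The products $\langle z_1,z_i\rangle$ are $2,-4,4$. Hence the open set

$$\mathcal W_U:=\left\{w:\ \langle w,z_1\rangle>U,\quad\langle w,-z_2-\tfrac32z_1\rangle>0,\quad\langle w,z_3-\tfrac32z_1\rangle>0\right\}$$

contains all large multiples of $z_1$. If $U>0$, and $a_j>0$ and $w_j\in\mathcal W_U$ for all $j$, then the net does not separate, because

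$$f_1+f_2=\sum_ja_j\big(\sigma(u_{1j})+\sigma(u_{2j})\big)<0. \tag{8}$$

**Lemma 2.1** Let $U$ be large enough. Suppose that $a_j>0$, $w_j\in\mathcal W_U$, $r_1\ge1/30$, and $0\le r_2,r_3\le2$. Then under (5) the three linear forms defining $\mathcal W_U$ are increasing, and $\frac{d}{dt}e^{2u_{1j}}\ge a_j/15$.

*Proof.* By (3), $\dot w_j=a_jr_1\sigma'(u_{1j})\,(z_1+O(e^{-U}))$. The three forms take the values $2,1,1$ at $z_1$. So all three increase, and $\dot u_{1j}\ge a_je^{-2u_{1j}}/30$. ∎

Now let $k=1$. Start with $(a_1,b)$ near $(1,-1)$ and $w_1\in\mathcal W_U$, with $U$ large. The cost is then close to $1$, whereas every net with $a_1=0$ has cost at least $4/3$. So $a_1$ stays positive, and all $r_i$ stay below $5/3$. While $w_1\in\mathcal W_U$, (8) gives $r_1+r_2>2$, and hence $r_1>1/3$. By the lemma, $w_1$ never leaves $\mathcal W_U$, and the net never separates.

The following heuristic, which is not used in the proofs, explains why width might help. With several neurons in $\mathcal W_U$, neuron $j$ falls short of saturation by about $1/(a_jt)$. This shortfall pushes $a_j$ down, so a neuron with a small output weight tends to lose more of it. The resulting instability has a rate of order $1/(a_j^2t)$. It is effective if the $a_j$ stay bounded, but its rate is integrable if they grow like $\log t$. The outcome therefore depends on how fast the cost can drive the output weights.

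## 3 Main Results and Examples

Let $\mathcal D$ be the *domain of attraction of zero error*: the set of initial weights for which the solution of (5) converges to a point where $E=0$. Each such solution separates from some finite time on. The next two theorems are proved in Section 5.

**Theorem 1** *For each linearly separable training set there is a $k_0$ such that, for every width $k\ge k_0$, the set $\mathcal D$ is open and dense in the space of all weights.*

**Theorem 2** *Let the data and $k\ge k_0$ be as in Theorem 1, and let $0<\delta\le1/2$. For all sufficiently small $\lambda>0$, the cost $E+\frac\lambda2|\theta|^2$ has the following properties.*

1. *Each of its local minima satisfies $E<\delta$, and so separates.*
2. *From Lebesgue almost every initial point, its gradient trajectory converges to a point where $E<\delta$.*

The example in Section 2 shows that Theorem 1 needs a condition on the width. Some initial weights must also be excluded, since the set where all $a_j$ and $w_j$ vanish is invariant.

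**Corollary 3.1** Let $\theta_0\in\mathcal D$. For every sufficiently small learning rate $\rho>0$, the iteration $\theta_{l+1}=\theta_l-\rho\nabla E(\theta_l)$ reaches separating weights in finitely many steps.

*Proof.* The solution of (5) enters the open set of separating weights. Euler's method converges to this solution uniformly on bounded time intervals. ∎

The threshold cannot be dispensed with.

**Theorem 3** *Replace $E$ either by the cross-entropy $\sum_i\log(1+e^{-f_i})$ or by the exact LMS cost $\frac12\sum_i(1-f_i)^2$. In each case there is a linearly separable training set in the plane with this property: for every $k\ge1$, there is a nonempty open set of initial weights whose gradient trajectories never separate.*

The next two subsections prove Theorem 3.

### 3.1 The Example of Cross-Entropy

We use the data (7). Equations (5) hold with $r_i=1/(1+e^{f_i})$. All constants below depend only on $k$.

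Fix a large number $A$. Start with each $a_j$ near $A$, with $b$ near $-kA$, and with each $w_j\in\mathcal W_U$. Take $U$ so large that Lemma 2.1 applies, $e^{2U}\ge A$, and $(f_1,f_2,f_3)$ is near $(0,0,2kA)$. The cost is then less than $3$, so $f_i>-3$ at all times.

Consider the maximal time interval on which all $a_j>A/2$ and all $w_j\in\mathcal W_U$. On this interval (8) gives $|f_1|<3$, so $r_1>1/30$. By Lemma 2.1, the $w_j$ cannot reach the boundary of $\mathcal W_U$, and $e^{2u_{1j}}\ge A(1+t)/30$. It follows from (3) and (5) that

$$\dot a_j-\dot b=2r_3+O\!\left(\frac1{A(1+t)}\right).$$

Put $Y:=2\int_0^tr_3$ and $\Lambda:=A^{-1}\log(1+t)$. Integration gives $a_j-b=(k+1)A+Y+O(1+\Lambda)$ for each $j$. In particular $a_l-a_j=O(1+\Lambda)$. Substituting in $b+\sum_la_l\sigma(u_{1l})=f_1=O(1)$, we obtain

$$\Big(1+\sum_l\sigma(u_{1l})\Big)a_j=(k+1)A+Y+O(1+\Lambda). \tag{9}$$

Consequently $|f_3|\le C(A+Y+\Lambda)$ for some $C\ge1$. If $A\ge2C$, then

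$$\dot Y\ge e^{-|f_3|}\ge e^{-C(A+Y)}(1+t)^{-1/2}.$$

Integrating, $e^{C(A+Y)}\ge(1+t)^{1/2}$, that is, $\Lambda\le2C(1+Y/A)$. For large $A$, (9) now gives $a_j\ge3A/4$. So the maximal interval is $[0,\infty)$, and by (8) the net never separates. ∎

The failure is sustained by the third example. It is classified correctly, yet it keeps driving the output weights upward.

### 3.2 Exact LMS

We first allow real multiplicities $N_i>0$. The inputs will be $x^i=(\xi_i,y_ic_i)$ with $c_i>0$, so the second coordinate separates them. Consider the one-neuron net $f^*$ with $b^*=0$, $a^*=2$, $w^*=(1,0,0)$. Define

$$\rho_i:=N_i\big(y_i-f^*(x^i)\big),\qquad g(w):=\sum_i\rho_i\,\sigma(\langle w,(x^i,1)\rangle).$$

We shall arrange that $f^*$ misclassifies an example and that

$$\sum_i\rho_i=0,\qquad g(w^*)=0,\qquad\nabla g(w^*)=0,\qquad\nabla^2g(w^*)\ \text{is negative definite}. \tag{10}$$

Begin with $\xi_0=1$, $y_0=1$, $\rho_0=-1$. The corresponding $N_0$ is positive, since $2\tanh1>1$. The seven functions

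$$1,\quad\sigma,\quad\sigma',\quad\xi\sigma',\quad\sigma'',\quad\xi\sigma'',\quad\xi^2\sigma''$$

are linearly independent on $(0,1/2)$, because $\tanh$ is not algebraic. So we can add finitely many points $\xi_i\in(0,1/2)$, with nonzero coefficients $\rho_i$, such that the $\rho$-weighted sums of these functions over all the points are $0,0,0,0,-1,0,-1$.

Label the added points by $y_i=\operatorname{sign}\rho_i$. Since $0<f^*<1$ at these points, their multiplicities are positive. Both labels occur among them, because $\sum_{i\ge1}\rho_i=1$ and $\sum_{i\ge1}\rho_i(\sigma(1)-\sigma(\xi_i))=0$. Those with label $-1$ are misclassified.

Next, split one added positive example into two with the same $\xi_i$ and with coefficients $\eta$ and $\rho_i-\eta$, for small $\eta>0$. Give the first of these $c_i=1/\eta$, and give all other added examples $c_i=1$. The equation $\sum_i\rho_i\sigma'(\xi_i)y_ic_i=0$ determines a positive $c_0$, which stays bounded as $\eta\to0$. The equalities in (10) now hold.

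As $\eta\to0$, the middle diagonal entry of $\nabla^2g(w^*)$ tends to $-\infty$. The other entries stay bounded, and the complementary $2\times2$ block is minus the identity. So (10) holds for small $\eta$.

By (10), the cost of any net $f$, of any width, minus the cost of $f^*$ equals

$$-\sum_ja_jg(w_j)+\tfrac12\sum_iN_i\big(f(x^i)-f^*(x^i)\big)^2. \tag{11}$$

For $k=1$ this shows that $f^*$ is a nondegenerate local minimum, since the $\xi_i$ are not all equal. It therefore persists, slightly moved, when the $N_i$ are replaced by nearby rationals. The equalities in (10) hold again because they express criticality. Definiteness and misclassification persist by continuity. Clearing denominators makes the multiplicities integers.

For general $k$, take $b=b^*$, $a_j=a^*/k$ and $w_j=w^*$. Since $g\le0$ near $w^*$, (11) shows that this is a local minimum. A local minimum of an analytic function is Lyapunov stable for its gradient equation (Absil & Kurdyka, 2006). Hence trajectories that start close enough never separate. ∎

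## 4 Some Remarks

The proof of Theorem 1 rests on two features of the threshold cost. First, the $r_i$ are nonnegative, which gives (6). Second, an example exerts no force once its signed output is large, which is used in Lemma 5.5. Exact LMS lacks the first feature, and cross-entropy lacks the second.

The proof shows that it suffices to have

$$k>m+6144\,m^2\,\Gamma^2(R/\gamma)^3, \tag{12}$$

where $\Gamma\ge1$ depends only on the linear relations among the $z_i$. When the $z_i$ are linearly independent, one may take $\Gamma=1$. No attempt is made to optimize (12), and no bound on the training time is obtained.

Theorem 1 is a topological statement. We have not proved that the closed nowhere dense complement of $\mathcal D$ has measure zero. A conclusion for almost all initial weights is obtained here only with weight decay, in Theorem 2. The non-oscillation theorem is not needed for the first part of Theorem 2, nor for Theorem 3.

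### 4.1 Comparison With Other Results

The analysis of finite critical points for separable data is due to (Gori & Tesi, 1992). See also (Gori & Maggini, 1996) for pattern-by-pattern updating, which is not considered here. Nets with at least as many neurons as examples have no spurious valleys (Venturi, Bandeira, & Bruna, 2019). Section 3.1 shows that such properties of the error surface do not ensure convergence. In (Josz & Li, 2023), spurious minima at infinity are excluded under the hypothesis that trajectories are bounded. For sigmoids, that hypothesis is verified there for one-dimensional nets and a single example.

A perceptron-type theorem with a hidden layer is proved in (Brutzkus, Globerson, Malach, & Shalev-Shwartz, 2018). It uses fixed output weights and leaky ReLU neurons, which do not saturate. The results of (Du, Lee, Li, Wang, & Zhai, 2019) and (Ji & Telgarsky, 2020) give convergence rates for wide nets, from suitably scaled random initial weights. Those of (Chizat & Bach, 2018) and (Petit, Poon, & Peyré, 2026) concern infinite width, and show that a limit is optimal provided that it exists. To our knowledge, Theorem 1 is the first to give a dense domain of attraction for finite tanh nets, with both layers trained, on arbitrary separable data.

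At the level of local minima, an advantage of hinge-type costs over quadratic and logistic costs was found in (Liang, Sun, Li, & Srikant, 2018), under different hypotheses on the neurons and the architecture. Regularization is used to remove paths to infinity in (Liang, Sun, & Srikant, 2020). The failure of exact LMS on separable data goes back to (Brady, Raghavan, & Slawny, 1989). Section 3.2 adapts to separable labels the neuron-splitting method of (Fukumizu & Amari, 2000) and (Ding, Li, & Sun, 2019).

Lemma 5.1 is the known avoidance of finite saddles, as in (Lee, Simchowitz, Jordan, & Recht, 2016). Proposition 5.2 is a counterpart at infinity, where the unstable eigenvalues may tend to zero.

## 5 Proof of Main Results

### 5.1 Preliminaries

Call a set or a function *definable* if it is first-order definable from real constants, addition, multiplication, order and the exponential function. These sets form an o-minimal structure (Wilkie, 1996). Our costs are definable, and so are their derivatives and the eigenvalues and spectral projections of their Hessians. We use the following case of Theorem 1.1 of (Do, Jentzen, & Kuckuck, 2026).

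**Non-oscillation Theorem.** *Let $F:\mathbb R^n\to\mathbb R$ be definable and $C^1$, and let $\dot x=-\nabla F(x)$ on $[0,\infty)$. For each definable set $X$, the set $\{t:x(t)\in X\}$ is a finite union of intervals (possibly points).*

Apply this to the sets $\{\psi>c\}$, and to the sets where $\langle\nabla\psi,\nabla F\rangle$ has a given sign. We obtain two facts about a definable function $\psi$ whose domain contains the tail of the trajectory:

- $\psi(x(t))$ has a limit in $[-\infty,\infty]$.
- If $\psi$ is $C^1$ on an open domain, then $\psi(x(t))$ is eventually monotone.

In particular, either $x(t)$ converges, necessarily to a critical point, or $|x(t)|\to\infty$.

Write $\Phi_t$ for the time-$t$ map of the gradient equation under discussion. When $\nabla F$ is locally Lipschitz and $F$ is bounded below, $\Phi_t$ is a homeomorphism onto an open set, with locally Lipschitz inverse. So preimages of null sets are null, and preimages of meager sets are meager.

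**Lemma 5.1** Let $F$ be analytic and bounded below. The initial points whose trajectories converge to a point where $\nabla^2F$ has a negative eigenvalue form a set that is null and meager.

*Proof.* Apply the center-stable manifold theorem (Shub, 1987, Theorem III.7) to $\Phi_1$. Each such critical point has a neighborhood such that all orbits remaining in it lie on a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover all such critical points. The set in question is contained in the preimages of the corresponding discs under $\Phi_1,\Phi_2,\dots$. ∎

The cost $E$ is only piecewise analytic. For $S\subseteq\{1,\dots,m\}$, put

$$E_S:=\tfrac12\sum_{i\in S}(1-f_i)^2,\qquad\Omega_S:=\{\theta:\ f_i\le1\text{ for }i\in S,\ \ f_i\ge1\text{ for }i\notin S\}.$$

On the closed set $\Omega_S$ we have $\nabla E=\nabla E_S$. By non-oscillation, each trajectory of $E$ eventually stays in one $\Omega_S$, and is from then on a trajectory of the analytic function $E_S$. The same holds when $\frac\lambda2|\theta|^2$ is added to both functions.

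On $\Omega_S$, the Hessian of $E_S$ is the quadratic form

$$\nabla^2E_S=\sum_{i\in S}(df_i)^2+\sum_{j=1}^kB_j. \tag{13}$$

Here $B_j$ involves only the variation $(\alpha,\omega)$ of $(a_j,w_j)$:

$$B_j(\alpha,\omega)=-2\alpha\sum_ir_i\sigma'(u_{ij})\langle\omega,z_i\rangle+2a_j\sum_ir_i\sigma(u_{ij})\sigma'(u_{ij})\langle\omega,z_i\rangle^2.$$

From now on $r$ and $f$ denote the vectors $(r_i)$ and $(f_i)$. A dot over a weight denotes the corresponding right-hand side of (5), regarded as a function of $\theta$. Thus

$$\langle r,f\rangle=b\dot b+\sum_ja_j\dot a_j. \tag{14}$$

### 5.2 Saddles at Infinity

**Proposition 5.2** Let $F:\mathbb R^n\to\mathbb R$ be analytic, definable and bounded below. Let $\kappa>1$, and put $\nu(x):=|\nabla F(x)|/|x|$. Consider the trajectories for which $|x(t)|\to\infty$ and $\nabla^2F(x(t))$ has an eigenvalue $\le-\kappa\nu(x(t))$ for all large $t$. Their initial points form a meager set.

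*Proof.* Along such a trajectory the ordered eigenvalues of $\nabla^2F/\nu$ have limits. Choose rationals $1<p<q<\kappa$ such that no limit lies in $[-q,-p]$. The trajectory then eventually stays in the closed set

$$G:=\{x:\ |x|\ge1,\ \nabla^2F(x)\text{ has an eigenvalue}\le-q\nu(x)\text{ and none in }(-q\nu(x),-p\nu(x))\}.$$

Let $P(x)$ be the orthogonal projection onto the sum of the eigenspaces with eigenvalues below $-\frac{p+q}2\nu(x)$. It is definable, and smooth on an open definable set containing all noncritical points of $G$. Its entries are bounded and eventually monotone along the trajectory. So they have finite total variation along its tail.

Put $\eta:=1/100$. Let $Y$ be the set of noncritical points whose forward trajectory stays in $G$ and satisfies $\int_0^\infty\|\dot P\|\,dt\le\eta$. Our trajectory is in $Y$ at some integer time. Total variation is lower semicontinuous, so $Y$ is relatively closed in the open set $\{\nabla F\ne0\}$. Hence $Y\setminus\operatorname{int}Y$ is nowhere dense.

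There are only countably many choices of $p$, $q$ and the integer time. It therefore suffices to prove that *every trajectory starting at a point $x_0\in\operatorname{int}Y$ is bounded.*

Let $P_0:=P(x_0)$, and let $V\ne0$ be its range. In the affine space $x_0+V$, take a closed ball $\Delta$ about $x_0$, of radius $\delta>0$, such that $\Delta\subset Y$ and $\|P-P_0\|\le\eta$ on $\Delta$. For $x\in\Delta$ and $0\ne v\in V$, the vector $\zeta(t):=D\Phi_t(x)v$ satisfies $\dot\zeta=-\nabla^2F\,\zeta$ along the trajectory of $x$. Put $\alpha:=|P\zeta|$ and $\beta:=|\zeta-P\zeta|$. Since the trajectory lies in $G$, for almost all $t$ we have

$$\dot\alpha\ge p\nu\alpha-\|\dot P\|(\alpha+\beta),\qquad\dot\beta\le p\nu\beta+\|\dot P\|(\alpha+\beta).$$

It follows that the derivative of $\alpha/(\alpha+\beta)$ is at least $-\|\dot P\|$. This ratio is initially at least $1-\eta$, so it stays at least $1-2\eta$. Therefore

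$$\frac d{dt}\log\alpha\ \ge\ p\nu-2\|\dot P\|\ \ge\ p\frac d{dt}\log|\Phi_t(x)|-2\|\dot P\|.$$

Also, $\|P-P_0\|\le2\eta$ along the trajectory. We conclude that

$$|P_0\zeta|\ge\tfrac12|\zeta|,\qquad|\zeta|\ge c\,|\Phi_t(x)|^p\,|v|, \tag{15}$$

with $c>0$ independent of $t$, $x$ and $v$.

Fix $t$, and put $h:=|\Phi_t(x_0)|$. By (15), the map $\Psi:=P_0\Phi_t:\Delta\to V$ has invertible derivative everywhere. Choose a unit vector $u\in V$ with $\langle u,\Phi_t(x_0)\rangle\ge0$, and solve

$$\xi'(s)=D\Psi(\xi(s))^{-1}u,\qquad\xi(0)=x_0.$$

Then $\Psi(\xi(s))=\Psi(x_0)+su$. Since $\Psi(\Delta)$ is bounded, the curve $\xi$ must reach the boundary of $\Delta$.

Until it does, the curve $y(s):=\Phi_t(\xi(s))$ satisfies $|y|\ge\langle u,y\rangle\ge s$. By (15) it also satisfies $|y'|\le2$, so $|y|\ge h-2s$. Together these give $|y|\ge(h+s)/4$. Using (15) once more,

$$\delta\le\int|\xi'|\,ds\le\frac{2\cdot4^p}{c}\int_0^\infty\frac{ds}{(h+s)^p}=\frac{2\cdot4^p}{c(p-1)}\,h^{1-p}.$$

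So $h$ is bounded independently of $t$. ∎

### 5.3 Wide Nets Cannot Stall

**Definition 5.3** A sequence of pairs $(\theta,\mu)$, with $\mu>0$ and $\mu\to0$, is *stalling* if $E(\theta)$ has a finite positive limit and:

- (S1) $|\dot\xi|\le\mu|\xi|+o(\mu)$ for each coordinate $\xi$ of $\theta$;
- (S2) $\xi\dot\xi\ge\mu\xi^2/8-o(\mu(1+|\theta|))$ for each coordinate $\xi$ of $\theta$;
- (S3) for some $S$ with $\theta\in\Omega_S$, all eigenvalues of $\nabla^2E_S(\theta)$ are at least $-\mu$. □

**Proposition 5.4** If the data are linearly separable and $k$ satisfies (12), with $\Gamma$ as defined in Step 5 below, then there is no stalling sequence.

The proof occupies this subsection. Suppose that $k>m$ and that a stalling sequence is given.

We write $X\ll Y$ for $X=o(Y)$, $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Implied constants may depend on $k$ and on the sequence. We pass to subsequences without comment, so that each of the finitely many quantities and ratios considered has a limit, possibly infinite.

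We make four reductions.

- Replacing $(a_j,w_j)$ by its negative if necessary, we assume that $a_j\ge0$.
- We omit from $r$ and $f$ the examples for which $r_i=0$ along the sequence. For the others $f_i=1-r_i$. So $r\to r^*\ne0$ and $f\to f^*$, with finite limits.
- We assume that the signs $s_{ij}=\pm1$ of the $u_{ij}$ are constant, with zero counted as positive.
- Call neuron $j$ *stable* if $B_j(\alpha,\omega)\ge-\mu(\alpha^2+|\omega|^2)$ for all $(\alpha,\omega)$. We assume that the set of stable neurons is constant.

*At most $m$ neurons are unstable.* Otherwise, choose a violating direction for each of $m+1$ neurons. Some nonzero combination of these directions is annihilated by all the $df_i$. By (13), this contradicts (S3).

Introduce the quantities

$$W:=\max_j|w_j|,\qquad A:=\Big(1+b^2+\sum_ja_j^2\Big)^{1/2},\qquad\varepsilon:=\mu(1+W),\qquad L:=\log(1/\mu),$$

and the shortfalls from saturation $\tau_{ij}:=a_j(s_{ij}-\sigma(u_{ij}))$. By (S1), (3) and (6), we eventually have

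$$\sum_ir_i|\tau_{ij}|\le a_jZ_j\le\varepsilon/\gamma,\qquad|\dot a_j|+|\dot b|\lesssim\mu A. \tag{16}$$

The residuals $r_i$ may have many different orders of magnitude. The next lemma gives a balance law for those that are at least of a given order $\rho$.

**Lemma 5.5** Let $\rho$ and $D$ be positive sequences with $\mu A\ll\rho$ and $\varepsilon\lesssim\rho D$. Assume one of the following:

(i) $g:=f$, and $D\gtrsim1$;

(ii) $g:=f-f^*=O(D)$, and $D\to0$.

Put $I:=\{i:r_i\gtrsim\rho\}$ and $J:=\{j:a_j\rho\gg\varepsilon\}$. Then

$$\langle r,g\rangle=-\sum_{i\in I}\sum_{j\in J}r_i\tau_{ij}+o(\rho D). \tag{17}$$

In case (ii), if also $\rho\to0$ and $r-r^*=O(\rho)$, then $\langle r^*,g\rangle=O(\varepsilon)$.

*Proof.* A subscript $I$ denotes restriction to $I$. Let $V\subseteq\mathbb R^I$ be the fixed subspace spanned by $(y_i)_{i\in I}$ and by the vectors $(s_{ij})_{i\in I}$ for $j\in J$. For $j\in J$, (16) gives $Z_j\ll\rho$. Also $r_i\ll\rho$ for $i\notin I$. Hence

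$$\sum_{i\in I}r_is_{ij}=\dot a_j+O(Z_j)+o(\rho)=o(\rho),\qquad\sum_{i\in I}r_iy_i=\dot b+o(\rho)=o(\rho).$$

So the orthogonal projection of $r_I$ onto $V$ is $o(\rho)$.

Decompose $f_I=v-\tau+h$, where

$$v_i:=y_ib+\sum_{j\in J}a_js_{ij},\qquad\tau_i:=\sum_{j\in J}\tau_{ij},\qquad h_i:=\sum_{j\notin J}a_j\sigma(u_{ij}).$$

Then $v\in V$. By (16) and the definitions of $I$ and $J$, both $\tau$ and $h$ are $O(\varepsilon/\rho)$, hence $O(D)$. In case (ii) it follows that $v\to f^*_I$, so $f_I^*\in V$. Thus in both cases

$$g_I=v'-\tau+h,\qquad v'\in V,\quad v'=O(D).$$

Now $\langle r_I,v'\rangle=o(\rho D)$, and

$$\langle r_I,h\rangle=\sum_{j\notin J}a_j(\dot a_j+o(\rho))=o(\varepsilon).$$

The indices outside $I$ contribute $o(\rho D)$ to $\langle r,g\rangle$. This proves (17).

Under the additional hypotheses, $r^*$ is supported in $I$ and is orthogonal to $V$. Since $r_i^*\lesssim r_i$, (16) gives $\langle r^*_I,\tau\rangle=O(\varepsilon)$. Finally, $\langle r^*_I,h\rangle=\sum_{j\notin J}a_j(\dot a_j+O(\rho))=O(\varepsilon)$. ∎

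By (16), the double sum in (17) is always $O(\varepsilon)$.

**Step 1: upper bounds on the weights.** We claim that $A^2\lesssim1+W$. Suppose instead that $A^2\gg1+W$. Lemma 5.5(i), with $\rho=\mu A^2$ and $D=1$, gives $\langle r,f\rangle=o(\mu A^2)$. But (14) and (S2) give $\langle r,f\rangle\ge(1/8-o(1))\mu A^2$. This contradiction proves the claim. In particular, the error term in (S2) is $o(\varepsilon)$.

By (3), $|u|\sigma'(u)\le4\mu$ when $|u|\ge L$. For a neuron with $|w_j|=W$, (S2) and (16) therefore give

$$\frac{\mu W^2}8-o(\varepsilon)\le\langle w_j,\dot w_j\rangle=a_j\sum_ir_i\sigma'(u_{ij})u_{ij}\le\frac{L\varepsilon}\gamma+O(\mu A).$$

Dividing by $\varepsilon$, we obtain

$$W\le(8/\gamma+o(1))L,\qquad A\lesssim\sqrt L. \tag{18}$$

**Step 2: stable neurons have large output weights.** Let $j$ be stable, and put

$$Q:=\sum_ir_i\sigma'(u_{ij})\langle e,z_i\rangle\ge\gamma Z_j.$$

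Then $B_j(\alpha,\beta e)\le-2Q\alpha\beta+2Ra_jQ\beta^2$. Stability forces $Q^2\le\mu(\mu+2Ra_jQ)$, and so

$$\gamma Z_j\le Q\le\mu(1+2Ra_j). \tag{19}$$

By (18), $Z_j\lesssim\mu\sqrt L$. Since $r^*\ne0$, (3) gives $Z_j\gtrsim e^{-2R|w_j|}$. Hence $|w_j|\ge(1-o(1))L/(2R)$.

Next, (S2), (6) and (19) give

$$(1/8-o(1))\,\mu|w_j|\le|\dot w_j|\le\mu Ra_j(1+2Ra_j)/\gamma.$$

Therefore $a_j^2\ge(\gamma/(32R^3)-o(1))L$.

Since stable neurons exist, we now know that $W\asymp L$, $\varepsilon\asymp\mu L\to0$, and $\mu A\asymp\varepsilon/\sqrt L$. Also $a_j\asymp\sqrt L$ for every stable $j$. There are at least $k-m$ stable neurons, so (14), (S2) and (18) yield

$$\boxed{M:=\lim\frac{\langle r,f\rangle}{\varepsilon}\ \ge\ (k-m)\,\frac{\gamma^2}{2048R^3}} \tag{20}$$

The limit is finite by (14) and (16). The remaining steps bound $M$ independently of $k$.

**Step 3: $|f-f^*|\lesssim\sqrt\varepsilon$.** Put $\eta:=|f-f^*|=|r-r^*|$, and suppose that $\eta\gg\sqrt\varepsilon$. Both conclusions of Lemma 5.5(ii) apply with $\rho=D=\eta$. They give

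$$\eta^2=\langle r^*-r,\,f-f^*\rangle=O(\varepsilon)+o(\eta^2),$$

which is impossible. It follows that each residual satisfies either $r_i\asymp1$ or $r_i\lesssim\sqrt\varepsilon$.

**Step 4: sorting the residuals.** Partition the indices into *levels*, two indices $i,l$ being in the same level if $r_i\asymp r_l$. Call a level

- *low*, if $r_i\lesssim\varepsilon/\sqrt L$;
- *principal*, if $r_i$ is of order $1$, $\sqrt\varepsilon$ or $\varepsilon$;
- *intermediate*, otherwise.

Define

$$c_i:=\lim\frac1\varepsilon\sum_{j\text{ stable}}r_i\tau_{ij},\qquad C(\rho):=\sum_{i:\ r_i\gtrsim\rho}c_i,\qquad K:=m/\gamma.$$

We apply Lemma 5.5 with $D=\varepsilon/\rho$. If $\rho\gg\varepsilon/\sqrt L$, then $J$ contains every stable neuron. By (16), the unstable neurons contribute at most $K\varepsilon$, in absolute value, to the sum in (17). Case (i), and case (ii) together with Step 3, give respectively

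$$\begin{aligned}|C(\rho)+M|&\le K&&\text{if }\ \varepsilon/\sqrt L\ll\rho\lesssim\varepsilon,\\ |C(\rho)+M'|&\le K&&\text{if }\ \varepsilon\ll\rho\lesssim\sqrt\varepsilon.\end{aligned} \tag{21}$$

Here $M':=\lim\langle r,f-f^*\rangle/\varepsilon$, which is finite by (17) and does not depend on $\rho$.

Consider an intermediate level, of order $\rho$. Let $\rho'$ be the next larger order among $\varepsilon$, $\sqrt\varepsilon$ and the $r_i$. By Step 3, $\rho$ and $\rho'$ lie in the same one of the two ranges in (21). The sum of the $c_i$ over the level is $C(\rho)-C(\rho')$. Hence

$$\Big|\sum_{i\in\text{level}}c_i\Big|\le2K\quad\text{for each intermediate level.} \tag{22}$$

**Step 5: a test direction for each stable neuron.** For stable $j$, let

$$I_j:=\{i:\ a_jr_i\sigma'(u_{ij})\asymp\varepsilon\}.$$

For the other indices this product is $o(\varepsilon)$, by (16). For $i\in I_j$, (3) gives

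$$2|u_{ij}|=\log\big(r_i\sqrt L/\varepsilon\big)+O(1). \tag{23}$$

So, for $i\in I_j$, the sequence $u_{ij}$ is bounded if $i$ is in a low level, and $|u_{ij}|\to\infty$ otherwise.

We claim that there are real constants $\chi_i$ satisfying the following linear conditions.

(a) $\chi$ is constant on each level, equal to $0$ on low levels, and equal to $1$ on principal levels.

(b) For each stable $j$ there is a constant vector $\omega_j$ with $\langle\omega_j,z_i\rangle=s_{ij}\chi_i$ for all $i\in I_j$.

The sequences $\log\varepsilon=-L+\log L+O(1)$ and $\log\sqrt L$ are linearly independent modulo bounded sequences. So there is a linear functional $\varphi$ on the space of real sequences that vanishes on bounded sequences and satisfies

$$\varphi(\log\varepsilon)=0,\qquad\varphi(\log\sqrt L)=1.$$

Set $\chi_i:=0$ on low levels, and $\chi_i:=\varphi(\log(r_i\sqrt L/\varepsilon))$ on the others. Then (a) holds. Set $\omega_j:=\varphi(2w_j)$, taken coordinatewise. Applying $\varphi$ to (23) gives (b). This proves the claim.

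Conditions (a) and (b) define an affine space of vectors $\chi$. This space is determined by the partition into levels, the types of the levels, and the *set* of distinct pairs $(I_j,(s_{ij})_{i\in I_j})$. For given data there are only finitely many possibilities, regardless of $k$. Let $\Gamma\ge1$ be such that each nonempty space in this finite family contains a vector with all $|\chi_i|\le\Gamma$. Choose such a $\chi$, with corresponding vectors $\omega_j$.

Now evaluate $B_j(0,\omega_j)$ for stable $j$. The terms with $i\notin I_j$ are $o(\varepsilon)$, and so are the corresponding products $r_i\tau_{ij}$. If $i\in I_j$ and $\chi_i\ne0$, then $|u_{ij}|\to\infty$, and therefore $a_j\sigma(u_{ij})\sigma'(u_{ij})=(2+o(1))\tau_{ij}$. Thus

$$B_j(0,\omega_j)=4\sum_ir_i\tau_{ij}\chi_i^2+o(\varepsilon).$$

By stability, the left side is at least $-\mu|\omega_j|^2$, and $\mu\ll\varepsilon$. Summing over the stable neurons gives

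$$\sum_ic_i\chi_i^2\ge0.$$

By (a), this sum differs from $C(\varepsilon)$ only through the intermediate levels. There are at most $m$ of these. On each of them, the difference of the coefficients of $c_i$ is a constant of absolute value at most $\Gamma^2$. So (21) and (22) give

$$0\le C(\varepsilon)+2Km\Gamma^2\le-M+K+2Km\Gamma^2.$$

Hence

$$\boxed{M\le3m^2\Gamma^2/\gamma} \tag{24}$$

Together, (20) and (24) contradict (12). This proves Proposition 5.4. ∎

### 5.4 Completion of the Proofs

Let $k_0$ be the least integer satisfying (12), and let $k\ge k_0$.

*Proof of Theorem 1.* Suppose first that $E(\theta(t_0))<1/8$ at some time $t_0$. From then on all $f_i>1/2$, so (14) gives

$$|r|/2\le\langle r,f\rangle\le|\theta|\,|\dot\theta|. \tag{25}$$

Let $\ell$ be arc length measured from $t_0$. While $r\ne0$,

$$\frac{d|r|}{dt}=-\frac{|\dot\theta|^2}{|r|}\le-\frac{\dot\ell}{2(|\theta(t_0)|+\ell)}.$$

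So $\ell$ is bounded, and the trajectory converges to a critical point. By (25), $r=0$ there. Thus $\mathcal D$ is exactly the set of initial points whose cost eventually drops below $1/8$. This set is open.

By Baire's theorem, it remains to show that the complement of $\mathcal D$ is meager. Take a trajectory starting in the complement, so that $\lim E\ge1/8$. From some integer time on, it stays in one $\Omega_S$ and is a trajectory of $E_S$. There are countably many choices of this time and of $S$. It therefore suffices to show that the tail is of the kind described in Lemma 5.1 or in Proposition 5.2, with $F=E_S$.

Suppose that the trajectory converges. By (6), all $a_j$ vanish at the limit. There, in (13), the $(w_1,w_1)$ block is zero. The $(a_1,w_1)$ block is $-\sum_ir_i\sigma'(u_{i1})z_i$, which is nonzero by (1). So the Hessian has a negative eigenvalue, and Lemma 5.1 applies.

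Suppose instead that $|\theta(t)|\to\infty$, and put $\mu:=2|\dot\theta|/|\theta|$. The speed $|\dot\theta|$ has a limit and is square integrable, so $\mu\to0$. The unit tangent $\dot\theta/|\dot\theta|$ has a limit. Integrating it with respect to arc length shows that $\theta/|\theta|$ has the same limit. Hence

$$\frac d{dt}\log|\theta|=\big(\tfrac12+o(1)\big)\mu,\qquad\int^\infty\mu\,dt=\infty.$$

We verify (S1) and (S2) for each coordinate $\xi$.

If $\xi$ is bounded, the limit of $\dot\xi/\mu$ must be zero, because $\mu$ is not integrable. Both conditions follow.

If $|\xi|\to\infty$, let $c:=\lim\dot\xi/(\mu\xi)$. By l'Hôpital's rule,

$$2c=\lim\frac{\log|\xi|}{\log|\theta|}\in[0,1].$$

This gives (S1). If $c>1/8$, it also gives (S2). If $c\le1/8$, then $\xi^2=o(|\theta|)$, and (S2) follows from (S1).

If (S3) held at arbitrarily large times, those times would give a stalling sequence, contrary to Proposition 5.4. So for all large $t$ the Hessian of $E_S$ has an eigenvalue below $-2|\nabla E_S|/|\theta|$. Proposition 5.2 applies with $\kappa=2$. ∎

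*Proof of Theorem 2.* We claim that the following holds for all small $\lambda>0$. If $\theta\in\Omega_S$ is a critical point of $E+\frac\lambda2|\theta|^2$ and $E(\theta)\ge\delta$, then the Hessian of $E_S+\frac\lambda2|\theta|^2$ at $\theta$ has a negative eigenvalue.

Otherwise there is a sequence of such points, with $\lambda\to0$, that satisfies (S3) with $\mu=\lambda$. At these points $-\nabla E=\lambda\theta$, so (S1) and (S2) hold. By (14),

$$\sum_ir_i-|r|^2=\langle r,f\rangle\ge0,$$

so $E\le m/2$. A subsequence is therefore stalling, contrary to Proposition 5.4. This proves the claim.

Let $\theta$ be a local minimum of the regularized cost, and take $S:=\{i:f_i\le1\}$. Near $\theta$ we have $E\le E_S$, with equality at $\theta$. So $\theta$ is also a local minimum of $E_S+\frac\lambda2|\theta|^2$, and the claim gives $E(\theta)<\delta$.

Finally, every trajectory of the regularized cost is bounded. By Section 5.1, it converges to a critical point and eventually stays in one $\Omega_S$. By the claim and Lemma 5.1, the initial points for which the limit has $E\ge\delta$ form a null set. ∎

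## 6 References

Absil, P.-A., and Kurdyka, K. (2006) On the stable equilibrium points of gradient systems. *Systems & Control Letters*, **55**, 573-577.

Brady, M., Raghavan, R., and Slawny, J. (1989) Backpropagation fails to separate where perceptrons succeed. *IEEE Trans. Circuits and Systems*, **36**, 665-674.

Brutzkus, A., Globerson, A., Malach, E., and Shalev-Shwartz, S. (2018) SGD learns over-parameterized networks that provably generalize on linearly separable data. In *Proc. Int. Conf. Learning Representations*.

Chizat, L., and Bach, F. (2018) On the global convergence of gradient descent for over-parameterized models using optimal transport. In *Advances in Neural Information Processing Systems*, **31**.

Ding, T., Li, D., and Sun, R. (2019) *Sub-optimal local minima exist for neural networks with almost all non-linear activations* (arXiv:1911.01413).

Do, T., Jentzen, A., and Kuckuck, B. (2026) *Non-oscillation of gradient trajectories for definable potentials* (arXiv:2612.33902).

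Du, S.S., Lee, J.D., Li, H., Wang, L., and Zhai, X. (2019) Gradient descent finds global minima of deep neural networks. In *Proc. Int. Conf. Machine Learning*.

Fukumizu, K., and Amari, S. (2000) Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, **13**, 317-327.

Gori, M., and Maggini, M. (1996) Optimal convergence of on-line backpropagation. *IEEE Trans. Neural Networks*, **7**, 251-254.

Gori, M., and Tesi, A. (1992) On the problem of local minima in backpropagation. *IEEE Trans. Pattern Analysis and Machine Intelligence*, **14**, 76-86.

Ji, Z., and Telgarsky, M. (2020) Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. In *Proc. Int. Conf. Learning Representations*.

Josz, C., and Li, X. (2023) *Certifying the absence of spurious local minima at infinity* (arXiv:2303.03536).

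Lee, J.D., Simchowitz, M., Jordan, M.I., and Recht, B. (2016) Gradient descent only converges to minimizers. In *Proc. Conf. Learning Theory*.

Liang, S., Sun, R., Li, Y., and Srikant, R. (2018) *Understanding the loss surface of neural networks for binary classification* (arXiv:1803.00909).

Liang, S., Sun, R., and Srikant, R. (2020) *Revisiting landscape analysis in deep neural networks: Eliminating decreasing paths to infinity* (arXiv:1912.13472).

Petit, R., Poon, C., and Peyré, G. (2026) *On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities* (arXiv:2605.10775).

Shub, M. (1987) *Global Stability of Dynamical Systems*, New York: Springer-Verlag.

Sontag, E.D., and Sussmann, H.J. (1991) Backpropagation separates where perceptrons do. *Neural Networks*, **4**, 243-249.

Venturi, L., Bandeira, A.S., and Bruna, J. (2019) Spurious valleys in one-hidden-layer neural network optimization landscapes. *J. Machine Learning Research*, **20**.

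Wilkie, A.J. (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, **9**, 1051-1094.
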